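# When Can a Spring Scale Meet the Information-Theoretic Bound for Coin Weighing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ piles of coins. The coins in a pile share an unknown weight in $\{0,\dots,k\}$, the $n$ weights sum to a known integer $d\ge2$, and each weighing on a spring scale uses at most $q$ coins from each pile. For fixed $d,k,q$ and $n\to\infty$, finding the weights takes at least $(1-o(1))\,d\log n/\log(dq+1)$ weighings on average. We ask when this bound is asymptotically achievable. For $q=1$, the usual coin weighing problem, we show that it is not achievable for any $d\ge2$. For $q\ge17\sqrt d\,(2/\sqrt e)^d$, a deterministic adaptive strategy achieves it even in the worst case. The base $2/\sqrt e$ is optimal: if $dq+1\le(2/\sqrt e)^d$, the bound is not achievable even on average. When $d\to\infty$ and $(\log q)/d$ has a positive limit, we determine the best number of bits per weighing to within $o(1)$. Our strategy also gives the exact zero-error feedback sum capacity of the $d$-user adder channel with inputs $\{0,\dots,q\}$, for every $d$ and every $q\ge17\sqrt d\,(2/\sqrt e)^d$.

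## I. Introduction

In the coin weighing (CW) problem with a spring scale, $n$ coins have unknown weights in $\{0,\dots,k\}$ and known total weight $d$. The weights are to be found by weighing subsets adaptively. Karimi, Kazemi, Heidarzadeh and Sprintson [1] studied the case $d=k=2$. They gave a strategy that, by numerical evaluation, uses about $1.365\log_2n$ weighings on average. They left open whether the information-theoretic bound, about $1.262\log_2n$, is achievable in the average case or in the worst case.

We take up this question for every $d$ and $k$. As noted in [1], the CW problem is a form of compressed sensing with an integer signal and an integer sensing matrix. We let the entries of that matrix range over $\{0,\dots,q\}$. In terms of coins, each coin becomes a pile of identical coins, and a weighing may take up to $q$ from each pile. The model of [1] is the case $q=1$.

### A. Related Work and Applications

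For $q=1$, strategies that are optimal up to a constant factor are known for wide ranges of the parameters [2], [3]. Exact leading constants are known for two coins, where the problem corresponds to the binary adder channel with feedback. Willems [4], [5] found the symmetric capacity of that channel, $0.79113$. Florin, Ho and Jiang [6] evaluated Dueck's zero-error characterization [7] and showed that two coins require $(1.26624\ldots+o(1))\log_2n$ weighings in the worst case. These results rule out the information-theoretic bound for $d=2$ and $q=1$.

The characterizations in [4], [7] also apply to larger alphabets, but they are specific to two users. A strategy for three coins appears in [8], and non-adaptive weighings with $q>1$ are studied in [9]. To our knowledge, the optimal leading constant was not known for any fixed $d\ge3$ and any fixed $q$.

There are two close precedents in multiple-access communication. On the two-user union channel with a large alphabet, feedback is as good as full cooperation at the symmetric rate point, for vanishing error probability [10]; see also [11]. The feedback sum capacity of the symmetric Gaussian channel is known for any number of users [12].

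### B. Main Contributions

Put $\theta=2/\sqrt e\approx1.213$. The first three results below are for fixed $d\ge2$, $k\ge1$ and $q\ge1$, as $n\to\infty$.

1. If $q\ge17\sqrt d\,\theta^d$, the optimal number of weighings is $(1+o(1))\,d\log n/\log(dq+1)$ in both the worst case and the average case (Theorem 2).
2. If $dq+1\le\theta^d$, the leading constant is strictly larger, even on average (Theorem 3).
3. If $q=1$, it is strictly larger for every $d\ge2$, even on average (Theorem 4). This answers the question of [1] for all $d$ and $k$.
4. If $d\to\infty$ and $(\log q)/d\to c>0$, the loss per weighing converges in both settings to an explicit function of $c$. This function vanishes exactly when $c\ge\log\theta$ (Theorem 5).

The first two results locate the transition to within a factor $O(d^{3/2})$ in $q$.

The constant $\theta$ has a simple origin. For the result of a weighing to be uniform on $\{0,\dots,dq\}$, the piles of nonzero weight must act together. The cheapest way is for most of them to contribute $0$ or $q$ coins with a common bias $p$, where $p$ is uniform on $[0,1]$. Arranging this costs $\log\theta$ bits per pile, and one weighing can carry about $\log q$ bits. Our strategy uses each weighing twice: the searcher learns almost $\log(dq+1)$ new bits, while one pile passes to another the instructions for later weighings.

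The construction uses block Markov coding [13], backward decoding [14] and type covering [15]. The reduction to separated cells extends a two-coin observation of Hao [16]. The lower bounds use dependence balance [17], [12] and the conditional independence argument of Willems [4].

## II. Setup and Notations

Logarithms are to base $2$, and $h$ is the binary entropy function. We write
$$L_u=\log(uq+1),\qquad \gamma=\log\theta=\int_0^1(1-h(p))\,dp=0.27865\ldots$$

A *configuration* is a vector $w\in\{0,\dots,k\}^n$ with $\sum_iw_i=d$. A *weighing* chooses amounts $a\in\{0,\dots,q\}^n$ and returns $\sum_ia_iw_i$. A *strategy* is a finite decision tree of weighings that identifies every configuration.

Let $T_{\max}(n)$ be the least worst-case number of weighings. Let $T_{\rm ave}(n)$ be the least expected number when all configurations are equally likely. For fixed $d,k,q$, define the rates
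$$R_{\max}=\liminf_{n\to\infty}\frac{d\log n}{T_{\max}(n)},\qquad R_{\rm ave}=\limsup_{n\to\infty}\frac{d\log n}{T_{\rm ave}(n)}.$$

**Theorem 1.** *$R_{\max}\le R_{\rm ave}\le L_d$.*

*Proof.* There are at least $\binom nd$ configurations, and a weighing has at most $dq+1$ results. The entropy bound for decision trees gives $T_{\max}(n)\ge T_{\rm ave}(n)\ge\log\binom nd/L_d$. ∎

In the *separated problem* there are $u$ disjoint cells of $M$ piles each. Each cell has one *active* pile of weight $1$, and its other piles have weight $0$. Let $t_u(M)$ be the least worst-case number of weighings that finds the active piles. A rate $R$ is *achievable for $u$ cells* if
$$t_u(M)\le(1+o(1))\,u\log M/R\qquad(M\to\infty).$$
Since $t_u(M)\le\lceil\log M/\log M_0\rceil\,t_u(M_0)$, it suffices to find values $M_0$ for which $u\log M_0/t_u(M_0)$ approaches or exceeds $R$. The rate $L_1$ is always achievable, by searching one cell at a time.

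To specify a strategy for the separated problem, we give each pile a label and compute its amount from its label and the earlier results. Only the active piles affect the results. Such a strategy is therefore the same as a zero-error feedback code for the $u$-user adder channel with inputs $\{0,\dots,q\}$.

The proofs of all lemmas are in the appendix.

## III. Proposed Weighing Strategy

The strategy consists of three procedures. Procedure $\Pi_0$ organizes the search, $\Pi_1$ handles a cell of weight at least $2$, and $\Pi_2$ handles all cells of weight $1$ together.

### A. Procedure $\Pi_0$

Fix a large integer $M$, and add fictitious piles of weight $0$ so that the number of piles is a power of $M$. The procedure keeps disjoint cells whose weights are known, positive, and sum to $d$. Initially, all piles form one cell.

At each level, every cell is divided into $M$ equal parts. The parts of positive weight are found and become the new cells. For this, $\Pi_1$ is applied to each cell of weight at least $2$. The cells of weight $1$ form a separated problem, with parts in place of piles. It is solved by $\Pi_2$, or one cell at a time if the rate $L_1$ suffices. After $\lceil\log n/\log M\rceil$ levels, every cell is a single pile.

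### B. Procedure $\Pi_1$

Label the $M$ parts by strings of $\lceil\log M/L_1\rceil$ digits from $\{0,\dots,q\}$. For each digit position, perform the weighing whose amounts are those digits, and divide the result by the weight of the cell.

If the resulting string labels a part, weigh that part, and stop if it carries the whole weight. In all other cases, weigh the $M$ parts one by one. This last step is needed only when at least two parts have positive weight.

### C. Procedure $\Pi_2$

Let there be $u\ge2$ cells, and put $m=u-2$. One active pile is the *leader*. In each weighing, one other active pile is the *listener*, and the remaining $m$ are *helpers*.

The parameters are a rational probability vector $(\nu_0,\dots,\nu_m,\eta)$, a block length $\ell$, and a number $\rho$ of rounds. We take $\ell$ so that $\eta\ell$ is an integer and every $\nu_s\ell$ is a multiple of $m!$.

**One weighing.** The leader holds a symbol $a\in\{0,\dots,q-1\}$ that it wants to pass to the listener. It also holds a *move*, which is either a *count* $s\in\{0,\dots,m\}$ or an *edge value* $e\in\{0,\dots,q\}$. The listener holds a digit $b\in\{0,\dots,q-1\}$ of its own label. The amounts are as follows.

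| Move | Leader | Listener | Helpers | Result |
|---|---|---|---|---|
| count $s$ | $a$ | $b$ | $s$ use $q$, the rest use $0$ | $a+qs+b$ |
| edge value $e<a$ (low) | $e$ | $0$ | all use $0$ | $e$ |
| edge value $e\ge a$ (high) | $e$ | $q$ | all use $q$ | $(u-1)q+e$ |

The three rows fill the disjoint ranges
$$[a,\ a+(u-1)q-1],\qquad[0,\ a-1],\qquad[a+(u-1)q,\ uq].$$
Two properties follow.

- **(P1)** Given $a$, the result determines the move. For a count, it also determines $b$.
- **(P2)** For a count, the listener obtains $a$ by subtracting $b$ from the result and reducing modulo $q$.

**Example 1.** Let $u=q=3$ and $a=2$. The edge values $0,1$ give the results $0,1$. The six pairs $(s,b)\in\{0,1\}\times\{0,1,2\}$ give the results $2,\dots,7$. The edge values $2,3$ give the results $8,9$.

**One block.** A *plan* is a sequence of $\ell$ moves in which each count $s$ occurs $\nu_s\ell$ times and the other $\eta\ell$ moves are edge values. A *message* is a string of $(1-\eta)\ell$ symbols from $\{0,\dots,q-1\}$.

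A block executes one plan and carries one message. At each weighing, $a$ is the first message symbol not yet delivered, or $0$ if none remains. Each count delivers one symbol and uses the next digit $b$ of the listener's label.

The plan and the message determine a vector $v\in\{0,\dots,m\}^\ell$, whose entry $v_t$ is the number of helpers that must use $q$ at time $t$. The next lemma shows how little the helpers need to be told. Put
$$\kappa_m(s)=m-\log\binom ms.$$

**Lemma 1.** *Let $\ell_1,\dots,\ell_{m-1}$ be multiples of $m!$ with sum at most $\ell$. Let $\mathcal V$ consist of all $v\in\{0,\dots,m\}^\ell$ in which each $s\in\{1,\dots,m-1\}$ occurs exactly $\ell_s$ times. The quantity $\Lambda=\sum_t\kappa_m(v_t)$ is the same for all $v\in\mathcal V$. There are sets $C_1,\dots,C_m\subseteq\{0,1\}^\ell$ such that*
$$\mathcal V\subseteq C_1+\dots+C_m,\qquad\sum_j\log|C_j|\le\Lambda+O_m(\log\ell).$$

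Apply the lemma with $\ell_s=\nu_s\ell$, and fix a decomposition $v=x_1+\dots+x_m$ with $x_j\in C_j$ for each $v$. Helper $j$ uses the amounts $qx_j$. Thus helper $j$ needs to know only $x_j$. The listener needs to know only the positions of the low and high edge values.

**One round.** Number the cells other than the leader's by $1,\dots,u-1$. A round consists of $u-1$ blocks. In block $i$, cell $i$ provides the listener, and each cell $j\ne i$ provides helper number $(j-i)\bmod(u-1)$. Each cell therefore plays each role once in a round.

The *instruction* of a cell for a round consists of one word from each $C_j$, together with the edge positions for the block in which it listens. Since $\kappa_m(0)=\kappa_m(m)=m$, the logarithm of the number of possible instructions is at most
$$\ell\Big(\sum_s\nu_s\kappa_m(s)+\eta m+h(\eta)+\eta\Big)+O_m(\log\ell).$$
We assume that
$$\sum_{s=0}^m\nu_s\kappa_m(s)+\eta(m+1)+h(\eta)<(1-\eta)\log q.\tag{1}$$
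For large $\ell$, we can then fix an injective encoding of instructions as messages.

**The schedule.** A label in the leader's cell is a list of $\rho(u-1)$ plans, one for each block of $\rho$ rounds. A label in any other cell is a list of $\rho(1-\eta)\ell$ digits $b$.

The messages are computed from the leader's label, backward in time. All messages of round $\rho$ are zero. The plans and messages of round $r$ determine the instructions for round $r$. The instruction of cell $i$ is then the message of block $i$ in round $r-1$.

The instructions for round $1$ are sent in a start-up phase. The leader uses their symbols as its amounts, while all other cells use $0$.

Every pile applies these rules to its own label and the observed results. A pile that decodes an invalid instruction uses $0$.

Finally, the whole schedule is run $u$ times, with each cell as leader once. The full label of a pile is the tuple of its $u$ labels.

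## IV. Analysis of the Proposed Strategy

The first lemma gives the rate of $\Pi_2$.

**Lemma 2.** *Let $u\ge2$ and $m=u-2$. If a probability vector $(\nu_0,\dots,\nu_m,\eta)$ satisfies (1), then*
$$H(\nu_0,\dots,\nu_m,\eta)+\eta\log(q+1)+(1-\eta)\log q\tag{2}$$
*is achievable for $u$ cells.*

Choosing the parameters so that all $uq+1$ results are equally frequent gives the following.

**Lemma 3.** *If $u\ge2$ and $q\ge17\sqrt u\,\theta^u$, then $L_u$ is achievable for $u$ cells.*

The third lemma accounts for $\Pi_0$ and $\Pi_1$.

**Lemma 4.** *Suppose that $R_u$ is achievable for $u$ cells, for $1\le u\le d$. Then, for every $k$,*
$$\frac d{R_{\max}}\le\max_{0\le u\le d}\Big(\frac u{R_u}+\frac{d-u}{2L_1}\Big),$$
*where the first term is $0$ for $u=0$.*

**Theorem 2.** *Let $d\ge2$, $k\ge1$ and $q\ge17\sqrt d\,\theta^d$. Then $R_{\max}=R_{\rm ave}=\log(dq+1)$. Moreover, the zero-error feedback sum capacity of the $d$-user adder channel with inputs $\{0,\dots,q\}$ is $\log(dq+1)$.*

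*Proof.* The second statement follows from Lemma 3 and the number of possible outputs.

For the first, Lemma 3 allows us to take $R_u=L_u$ in Lemma 4. Since $\theta^d\ge1+d/5\ge2\sqrt{d/5}$, we have $q\ge8d$. Hence $e^2(dq+1)\le(q+1)^2$, that is,
$$L_d+2\log e\le2L_1.\tag{3}$$
For $1\le u\le d$, we have $u(L_d-L_u)\le u\log(d/u)\le(d-u)\log e$. Therefore
$$\frac u{L_u}+\frac{d-u}{2L_1}\le\frac u{L_d}+\frac{d-u}{L_d}\cdot\frac{2\log e+L_d}{2L_1}\le\frac d{L_d}.$$
By (3), the same bound holds for $u=0$. Thus $R_{\max}\ge L_d$, and Theorem 1 completes the proof. ∎

## V. Lower Bounds

Both lower bounds start from the following lemma. It describes a weighing chosen at random from a run of a strategy.

**Lemma 5.** *Fix $d,k,q$. There is a sequence of numbers converging to some $R^*\in[R_{\rm ave},L_d]$ with the following property. For each number $R$ in the sequence, there are finitely valued random variables $U$, $Y\in\{0,\dots,dq\}$ and $Z\in\{0,1\}$ such that:*

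*(a) $H(Y\mid U)=R$.*

*(b) $\Pr(Z=1\mid Y,U)=Y/(dq)$ and $I(Z;Y\mid U)\le R/d$.*

*(c) If $q=1$, there is a further variable $V$ such that $Z$ and $S=Y-Z$ are independent given $V$, and $H(Z\mid V)+H(S\mid V)=R$.*

### A. General $q$

**Theorem 3.** *Let $d\ge2$ and $k,q\ge1$. If $R_{\rm ave}=L_d$, then*
$$L_d\ge\gamma d+\frac{(1-\gamma)d}{dq+1}.\tag{4}$$
*In particular, $R_{\rm ave}<L_d$ whenever $dq+1\le\theta^d$.*

*Proof.* Suppose that $R_{\rm ave}=L_d$, so that $R^*=L_d$. By (a), the conditional law of $Y$ given $U$ converges in probability to the uniform law.

By (b), $I(Z;Y\mid U)$ is the expectation of
$$h\big(\mathbb E[Y/(dq)\mid U]\big)-\mathbb E\big[h(Y/(dq))\mid U\big].$$
This is a bounded continuous function of the conditional law. Passing to the limit gives
$$\frac{L_d}d\ge1-\frac1{dq+1}\sum_{y=0}^{dq}h\Big(\frac y{dq}\Big).$$
Since $h$ is concave and vanishes at $0$ and $1$, the trapezoid rule bounds the sum by $dq\int_0^1h=dq(1-\gamma)$. This proves (4). Its right side exceeds $\gamma d=\log\theta^d$, which proves the last statement. ∎

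### B. The Case $q=1$

For small $d$, we use part (c) of Lemma 5. In effect, we bound Wyner's common information [18] between one coin and the sum of the others. For $0\le s\le d-1$, put
$$z_s=\frac{2s+1-d}{d+1}.$$

**Lemma 6.** *For each $2\le d\le10$, there are numbers $c_s>0$ and $\psi_s$, for $0\le s\le d-1$, such that*
$$\frac1d\sum_sc_se^{x\psi_s}\le2^{\,1-h((1+x)/2)}\quad\text{for all }x\in[-1,1],\tag{5}$$
$$\frac1d\sum_s(z_s\psi_s+\ln c_s)>\ln\frac{2d}{d+1}.\tag{6}$$

**Theorem 4.** *If $q=1$, then $R_{\rm ave}<\log(d+1)$ for all $d\ge2$ and $k\ge1$.*

*Proof.* At $d=11$, the left side of (4) is below $3.59$ and the right side is above $3.72$. Each further increase of $d$ by $1$ adds less than $0.12$ to the left side and more than $\gamma$ to the right side. So Theorem 3 covers all $d\ge11$.

Let $2\le d\le10$, and suppose that $R_{\rm ave}=\log(d+1)$. In this proof, entropies and $R$ are measured in nats.

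Condition on a value of $V$, and let $x$ be the conditional mean of $2Z-1$. The Gibbs inequality and (5) give
$$H(S)+\mathbb E[x\psi_S+\ln c_S]\le\ln\sum_sc_se^{x\psi_s}\le\ln(2d)-H(Z).$$
By conditional independence, we may replace $x$ by $2Z-1$ inside the expectation. Averaging over $V$ and using (c), we obtain
$$R\le\ln(2d)-\mathbb E\big[(2Z-1)\psi_S+\ln c_S\big].\tag{7}$$

By (a), the law of $Y$ tends to the uniform law. By (b), the joint law of $(Z,S)$ then tends to
$$\Pr(Z=1,S=s)=\frac{s+1}{d(d+1)},\qquad\Pr(Z=0,S=s)=\frac{d-s}{d(d+1)}.$$
Under this law, $S$ is uniform and $\mathbb E[2Z-1\mid S=s]=z_s$. By (6), the right side of (7) converges to a number smaller than $\ln(d+1)$. The left side converges to $\ln(d+1)$, a contradiction. ∎

## VI. Comparison Results

We now compare the optimal rates with the information-theoretic bound on both sides of the transition. For $\beta\ge0$ and $c>0$, define
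$$F(\beta)=\int_0^12^{-\beta(1-h(p))}\,dp,\qquad g(c)=\sup_{\beta\ge0}\{-\log F(\beta)-\beta c\}.$$

Let $f_\beta(p)=2^{-\beta(1-h(p))}/F(\beta)$. The function $-\log F$ is concave and vanishes at $0$. Its derivative is $\int f_\beta\,(1-h)$, which decreases continuously from $\gamma$ to $0$. Hence $g$ is finite and convex, and so continuous. It is positive for $c<\gamma$ and zero for $c\ge\gamma$.

**Lemma 7.** *For all $\beta\ge0$, the variables in Lemma 5 satisfy*
$$H(Y\mid U)-\beta I(Z;Y\mid U)\le\log(1+dqF(\beta)).$$

**Theorem 5.** *Let $d\to\infty$ with $(\log q)/d\to c\in(0,\infty)$, and let $k\ge1$ depend on $d$ in any way. Then $L_d-R_{\rm ave}$ and $L_d-R_{\max}$ both converge to $g(c)$.*

*Proof.* Lemmas 5 and 7 give
$$R_{\rm ave}\le\log(1+dqF(\beta))+\beta L_d/d.$$
For fixed $\beta$, the right side is $L_d+\log F(\beta)+\beta c+o(1)$. Hence $\liminf(L_d-R_{\rm ave})\ge g(c)$.

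For the other direction, fix $0<c'<\min(c,\gamma)$, and choose $\beta$ with $\int f_\beta\,(1-h)=c'$. The differential entropy of $f_\beta$ is $\log F(\beta)+\beta c'=-g(c')$.

Let $d-\sqrt d\le u\le d$ and $m=u-2$. Take $\eta=0$, and let $\nu_s$ be the mass of $f_\beta$ on $[s/(m+1),(s+1)/(m+1)]$. Since
$$\kappa_m(s)\le m(1-h(s/m))+\log(m+1),$$
the left side of (1) is at most $(c'+o(1))d$. So (1) holds for large $d$. Jensen's inequality gives $H(\nu)\ge\log(m+1)-g(c')$. By Lemma 2, a rate
$$R=L_d-g(c')-o(1)$$
is achievable for all these $u$. We may assume $R\le L_d$, and then $R\le2L_1$ for large $d$. The corresponding terms in Lemma 4 are therefore at most $d/R$.

For $u<d-\sqrt d$, use the rate $L_1$. The corresponding terms are at most $(d-\sqrt d/2)/L_1$. This is at most $d/L_d$ for large $d$, because $L_d-L_1\le\log d$ and $L_d\sim cd$.

Thus $\limsup(L_d-R_{\max})\le g(c')$. Let $c'$ increase to $\min(c,\gamma)$, and use $R_{\max}\le R_{\rm ave}$. ∎

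Adaptivity is essential to Theorem 2 when $d$ is large. Suppose the weighings are fixed in advance, and choose the active piles independently from $d$ disjoint cells. Each result is then an integer variable of variance at most $dq^2/4$. Its entropy is at most
$$\tfrac12\log\big(2\pi e(dq^2/4+1/12)\big)=\log q+\tfrac12\log d+O(1).$$
The proposed strategy gains $\frac12\log d-O(1)$ more bits per weighing.

Two questions remain open. We do not determine the optimal rate for $q=1$ and $d\ge3$. We also do not settle the values of $q\ge2$ between the bounds of Theorems 2 and 3, or show that achievability is monotone in $q$ there.

## References

[1] E. Karimi, F. Kazemi, A. Heidarzadeh, and A. Sprintson, "A simple and efficient strategy for the coin weighing problem with a spring scale," arXiv:1805.02977, 2018.

[2] N. H. Bshouty, "Optimal algorithms for the coin weighing problem with a spring scale," in *Proc. COLT*, 2009.

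[3] A. Martinsson, "Optimal schemes for combinatorial query problems with integer feedback," arXiv:2203.09496, 2022.

[4] F. M. J. Willems, "The feedback capacity region of a class of discrete memoryless multiple access channels," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[5] F. M. J. Willems, "On multiple access channels with feedback," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[6] S. H. Florin, M. H. Ho, and Z. Jiang, "On the binary adder channel with complete feedback, with an application to quantitative group testing," *IEEE Trans. Inf. Theory*, vol. 68, pp. 2839–2856, 2022.

[7] G. Dueck, "The zero error feedback capacity region of a certain class of multiple-access channels," *Probl. Control Inf. Theory*, vol. 14, 1985.

[8] S. Zhai, "Search for three forged coins," arXiv:math/0009096, 2000.

[9] G. Erdoğan, G. Maringer, and N. Polyanskii, "Signature codes for a noisy adder multiple access channel," arXiv:2206.10735, 2022.

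[10] A. J. Vinck, W. L. M. Hoeks, and K. A. Post, "On the capacity of the two-user $M$-ary multiple-access channel with feedback," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[11] Z. Jiang, N. Polyanskii, and I. Vorobyev, "On capacities of the two-user union channel with complete feedback," arXiv:1804.08599, 2018.

[12] E. Sula, M. Gastpar, and G. Kramer, "Sum-rate capacity for symmetric Gaussian multiple access channels with feedback," arXiv:1811.09525, 2018.

[13] T. M. Cover and C. S. K. Leung, "An achievable rate region for the multiple-access channel with feedback," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[14] F. M. J. Willems and E. C. van der Meulen, "The discrete memoryless multiple-access channel with cribbing encoders," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[15] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

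[16] F. H. Hao, "The optimal procedures for quantitative group testing," *Discrete Appl. Math.*, vol. 26, pp. 79–86, 1990.

[17] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[18] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

## Appendix: Proofs of Lemmas

*Proof of Lemma 1.* The sum $\Lambda$ is constant on $\mathcal V$ because $\kappa_m(0)=\kappa_m(m)$. We use induction on $m$, the case $m=0$ being trivial.

Say that $x\in\{0,1\}^\ell$ *fits* $v$ if, for every $s$, exactly a fraction $s/m$ of the positions with $v_t=s$ have $x_t=1$. Put
$$\Lambda_1=\sum_t(1-h(v_t/m)),$$
which is also constant on $\mathcal V$. By the bound $\binom N{pN}\ge2^{Nh(p)}/(N+1)$, a uniformly random $x$ fits a given $v$ with probability at least $\pi=2^{-\Lambda_1}(\ell+1)^{-m}$.

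Choose $\lceil\pi^{-1}(1+\ell\ln(m+1))\rceil$ words independently at random. Since $|\mathcal V|\le(m+1)^\ell$, with positive probability every $v\in\mathcal V$ is fitted by one of them. Let $C_m$ be such a set of words. Then $\log|C_m|\le\Lambda_1+O_m(\log\ell)$.

If $x$ fits $v$, then $v-x\in\{0,\dots,m-1\}^\ell$. Each $s\in\{1,\dots,m-2\}$ occurs in $v-x$ exactly
$$\frac{(m-s)\ell_s+(s+1)\ell_{s+1}}m$$
times. This is a multiple of $(m-1)!$ and does not depend on $v$. Moreover,
$$\kappa_m(s)=1-h\Big(\frac sm\Big)+\frac sm\,\kappa_{m-1}(s-1)+\Big(1-\frac sm\Big)\kappa_{m-1}(s),$$
where terms with coefficient zero are omitted. Hence $\sum_t\kappa_{m-1}(v_t-x_t)=\Lambda-\Lambda_1$. The induction hypothesis supplies $C_1,\dots,C_{m-1}$. ∎

*Proof of Lemma 2.* By continuity, we may assume that the parameters are rational. We first show that $\Pi_2$ is correct.

After the start-up phase, each active pile knows its instruction for round $1$. If all active piles know their instructions for round $r$, the results of that round are those in the table of Section III-C. By (P2), each of them then learns its instruction for round $r+1$. So all rounds run as described.

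The searcher decodes backward. Suppose that the messages of round $r$ are known, as they are for $r=\rho$. Read each block from left to right. The current symbol $a$ is known from the message and the moves already decoded. By (P1), the result gives the next move and, for a count, the listener's digit.

This recovers all plans and digits of round $r$. These determine the instructions for round $r$, and hence the messages of round $r-1$. All labels of the active piles are therefore recovered without error.

Let $P$ be the number of plans. The usual estimate for a multinomial coefficient gives
$$\log P=\ell\big(H(\nu_0,\dots,\nu_m,\eta)+\eta\log(q+1)\big)-O_m(\log\ell).$$
Each cell leads once and is a non-leader $u-1$ times, so its number of full labels is
$$M=\big(Pq^{(1-\eta)\ell}\big)^{\rho(u-1)}.$$
Including the start-up phases, there are at most $u(\rho+1)(u-1)\ell$ weighings. Thus
$$\frac{u\log M}{t_u(M)}\ge\frac\rho{\rho+1}\Big(\frac{\log P}\ell+(1-\eta)\log q\Big).$$
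The right side tends to (2) as $\ell,\rho\to\infty$. ∎

*Proof of Lemma 3.* Take $\nu_s=q/(uq+1)$ for all $s$, and $\eta=(q+1)/(uq+1)$. Then (2) equals $L_u$, and it remains to check (1).

Put $\Gamma=\frac1{m+1}\sum_s\kappa_m(s)$. After division by $1-\eta=(u-1)q/(uq+1)$, the left side of (1) becomes
$$\Gamma+\frac{q+1}q+\frac{h(\eta)}{1-\eta}\le\Gamma+3+\frac2q\le\Gamma+\frac{25}8,$$
because $q\ge16$.

Let $B_m=\prod_s\binom ms$. For $j\ge1$, we have $B_j/B_{j-1}=j^j/j!\ge e^{j-1}/\sqrt j$. So for $m\ge1$,
$$\frac{\ln B_m}{m+1}\ge\frac{m(m-1)-m\ln m}{2(m+1)}\ge\frac{m-2-\ln m}2.$$
It follows that
$$2^\Gamma\le e\sqrt m\,\theta^m\le\frac{e^2}4\sqrt u\,\theta^u.$$
The final bound also holds for $m=0$, where $\Gamma=0$. Since $2^{25/8}e^2/4<17$, condition (1) follows. ∎

*Proof of Lemma 4.* A level with $u$ cells of weight $1$ has at most $(d-u)/2$ other cells. Apart from its last step, $\Pi_1$ uses at most $\log M/L_1+2$ weighings.

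The last step uses $M$ weighings and increases the number of cells. It therefore occurs at most $d-1$ times in the whole search. With $t_0(M)=0$, we obtain
$$T_{\max}(n)\le\Big\lceil\frac{\log n}{\log M}\Big\rceil\max_{0\le u\le d}\Big\{t_u(M)+\frac{d-u}2\Big(\frac{\log M}{L_1}+2\Big)\Big\}+(d-1)M.$$
Divide by $\log n$, let $n\to\infty$, and then let $M\to\infty$. ∎

*Proof of Lemma 5.* Take a strategy attaining $T_{\rm ave}(n)$, and put $M=\lfloor n/d\rfloor$. Choose $d$ disjoint cells of size $M$ uniformly at random, and then one active pile uniformly from each. The resulting configuration is uniform among the $\binom nd$ configurations with weights $0$ and $1$.

There are at most $\binom{n+d-1}d=(1+o(1))\binom nd$ configurations in all. We can therefore fix the cells so that the expected number $\tau$ of weighings is at most $(1+o(1))T_{\rm ave}(n)$.

The active piles $W_1,\dots,W_d$ are now independent and uniform in their cells. Put $R=d\log M/\tau$. Since $R\le L_d$, a subsequence of these numbers converges to some $R^*\in[R_{\rm ave},L_d]$.

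For an internal node $v$ of the tree and a tuple $\omega$ of active piles, define a joint law by
$$\Pr(U=v,\ W=\omega)=\frac{\mathbf 1[\omega\text{ visits }v]}{\tau M^d}.$$
Given $U=v$, the tuple $W$ has its original law conditioned on visiting $v$.

Let $X_i$ be the amount of pile $W_i$ in the weighing at $U$, and let $Y=\sum_iX_i$. Let $J$ be uniform on $\{1,\dots,d\}$ and independent of $(U,W)$. Given these variables, let $Z=1$ with probability $X_J/q$, and $Z=0$ otherwise. Then $\Pr(Z=1\mid Y,U)=Y/(dq)$.

The leaf reached and the tuple of active piles determine each other. The chain rule along the tree therefore gives
$$d\log M=\tau H(Y\mid U),\qquad\log M=\tau I(W_i;Y\mid U).$$
The first identity is (a). Since $J$ is independent of $(U,Y)$, data processing gives
$$I(Z;Y\mid U)\le I(Z;Y\mid U,J)\le\frac1d\sum_iI(W_i;Y\mid U)=\frac Rd.$$
This proves (b).

Now let $q=1$, so that $Z=X_J$. Let $V$ consist of $J$, $U$, and the amounts of pile $W_J$ in all weighings before $U$. Given $J$, each earlier weighing fixes the amount of $W_J$ and the total amount of the other active piles. Thus a value of $V$ imposes one condition on $W_J$ and a separate condition on $(W_i)_{i\ne J}$. Hence $Z$ and $S$ are independent given $V$.

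Finally, apply the chain rule to the refined tree in which each weighing also reveals the amount of $W_J$. This gives $d\log M=\tau H(Z,S\mid V)$, which proves (c). ∎

*Proof of Lemma 6.* We take $c_{d-1-s}=c_s$ and $\psi_{d-1-s}=-\psi_s$. The table lists the values for $z_s\ge0$, in increasing order of $z_s$.

In every row, $\frac1d\sum_sc_s=1$ and $|\psi_s|\le3$. Write $\mu_j=\frac1d\sum_sc_s\psi_s^j$. The left side of (6) is rounded down, and the other computed entries are rounded up.

| $d$ | $c_s$ | $\psi_s$ | $\mu_2$ | $\mu_4$ | Left side of (6) | Right side of (6) |
|---|---|---|---|---|---|---|
| 2 | 1 | 1 | 1 | 1 | .333 | .288 |
| 3 | 1.2, .9 | 0, 1.29 | .9985 | 1.67 | .420 | .406 |
| 4 | 1.3, .7 | .30, 1.64 | .9999 | 2.54 | .474 | .471 |
| 5 | 1.5, 1.25, .5 | 0, .43, 2.13 | .9999 | 4.14 | .518 | .511 |
| 6 | 1.4, 1.1, .5 | .16, .62, 2.25 | .9967 | 4.33 | .544 | .539 |
| 7 | 1.4, 1.3, 1.05, .45 | 0, .32, .79, 2.45 | .9971 | 4.76 | .569 | .560 |
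| 8 | 1.4, 1.25, .9, .45 | .13, .44, 1.01, 2.50 | .9991 | 4.65 | .580 | .576 |
| 9 | 1.4, 1.4, 1.2, .8, .4 | 0, .23, .55, 1.25, 2.65 | .9992 | 4.85 | .596 | .588 |
| 10 | 1.4, 1.3, 1.1, .8, .4 | .10, .35, .68, 1.32, 2.70 | .9984 | 4.79 | .603 | .598 |

This proves (6).

For (5), the odd moments vanish, $\mu_2\le1$, and $\mu_{2j}\le5\cdot9^{j-2}$ for $j\ge2$. For $|x|\le1$, the left side of (5) is therefore at most
$$1+\frac{x^2}2+\frac{5x^4}{24}+\frac{45x^6}{720}\cdot\frac1{1-9/56}\le1+\frac{x^2}2+\frac{5x^4}{24}+0.075\,x^6.$$
The right side of (5) equals
$$\exp\Big(\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\Big)\ge1+\frac{x^2}2+\frac{5x^4}{24}+\frac{23x^6}{240}.$$
Since $23/240>0.075$, inequality (5) follows. ∎

*Proof of Lemma 7.* It suffices to prove the bound for each value of $U$. Put $r=\mathbb E[Y/(dq)]$. We may assume that $0<r<1$ and $\beta>0$, since the other cases are trivial.

Write $D(p\|r)$ for the binary divergence. Then $I(Z;Y)=\mathbb E\,D(Y/(dq)\|r)$, and the Gibbs inequality gives
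$$H(Y)-\beta I(Z;Y)\le\log\sum_{y=0}^{dq}2^{-\beta D(y/(dq)\|r)}.$$

For $t\ge0$, the set $\{p\in[0,1]:D(p\|r)\le t\}$ is an interval $[p_0-\delta,p_0+\delta]$. Averaging the divergences of its endpoints gives
$$t\ge h(p_0)-\tfrac12h(p_0-\delta)-\tfrac12h(p_0+\delta)\ge1-h\big(\tfrac12+\delta\big).$$
The second inequality holds because the middle expression is symmetric about $p_0=1/2$ and convex in $p_0$, as $h''$ is concave.

The interval is therefore no longer than $\{p:1-h(p)\le t\}$. An interval of length $2\delta$ contains at most $1+2\delta\,dq$ points of the form $y/(dq)$. Integrating over the level sets yields
$$\sum_{y=0}^{dq}2^{-\beta D(y/(dq)\|r)}\le1+dqF(\beta),$$
as required. ∎
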